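# The Locality Threshold: When Do Unrestricted Alignment Maps Stop Being Vacuous?

Claude

*Autonomous unpublished manuscript*

## Abstract

**Causal abstraction** tests whether a neural network implements an algorithm by intervening on both through an **alignment map**. Sutter et al. (2025) proved that this test is vacuous when the map may be any bijection of a layer. Their maps, however, mix all token positions. We determine how far their theorem extends to **local** maps, which are still arbitrary bijections but act on each position separately, with one position per variable. For transformers of width $d$ and algorithms with $k$ binary variables, it extends to $k=(1\pm o(1))\log_2 d$ and no further. Below this threshold, any given algorithm can be aligned with randomly initialised transformer blocks. Above it, every transformer is at chance on almost every algorithm, under every local map. At arbitrary depth, this bound counts predictions made with a logit margin, which may be superpolynomially small; in the last block, it needs no margin. We also construct exponentially many transformers that solve the same task by different algorithms, each passing the local test for its own algorithm and failing it for all the others. Causal abstraction can therefore identify an algorithm without assumptions on *how* variables are encoded, provided that enough of them are tested in separate places.

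## 1 Introduction

Mechanistic interpretability aims to describe neural networks by the algorithms they implement. Causal abstraction makes such a description testable: we change the algorithm's variables, make the corresponding changes to the network's hidden states, and compare outputs (Beckers and Halpern, 2019; Geiger et al., 2024). The correspondence is given by an alignment map, which is fitted to make the test succeed.

Sutter et al. (2025) showed that, if this map is unrestricted, the test succeeds for essentially every network and algorithm. Restricting it, for instance to linear functions, presupposes how the network encodes information. They call this the **non-linear representation dilemma**. Later work showed that even linear maps can find spurious features (Sutter et al., 2026).

The vacuity proof relies on more than non-linearity. A single map sees all intervened variables at once, so it can evaluate the algorithm itself and write a hidden state that forces the answer. In language models, though, alignment maps are usually applied to individual token positions. When several variables are patched at different positions, each map sees only its own patch, and the network has to combine them.

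In this paper, we show that this separation ends vacuity at a sharp threshold. We first prove that large algorithms cannot, in general, be aligned by local maps (Theorem 1), and give an explicit two-variable algorithm that no transformer passes (Theorem 2). We then show that the local test accepts the right algorithm while rejecting exponentially many wrong ones (Theorem 3). Finally, we prove that vacuity persists up to the threshold, even when all blocks above the intervention are random (Theorem 4).

## 2 Background

Throughout, $C$ denotes a positive constant that may change between occurrences. It depends only on the layer-norm constant $\varepsilon$ below. Norms are Euclidean or operator norms.

### 2.1 Algorithms

A **task** is a function $\mathtt T:\mathcal X\to\{\pm1\}$ on a countable set. We study **algorithms** with $k$ inner nodes, none of which is a parent of another. Node $i$ computes a surjection $v_i:\mathcal X\to V_i$, where $|V_i|\ge2$. On input $x$, the output node applies a function $o_x$ from $V=\prod_iV_i$ to $\{\pm1\}$. We require $o_x(v(x))=\mathtt T(x)$.

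We call a function $V\to\{\pm1\}$ a **table**. Given the nodes, each table $F$ defines an algorithm $\mathtt A_F$ for the task: $o_x$ equals $F$ except at $v(x)$, where it equals $\mathtt T(x)$.

Except in Theorem 2, the sets $V_i$ are finite and $V_1$ is the largest. We write
$$M=|V|,\qquad Q=M/|V_1|.$$
Thus $\log_2Q$ is the number of bits held by all nodes but the largest. For binary nodes, $Q=2^{k-1}$.

### 2.2 Transformers

Fix a layer with hidden states $h_t(x)\in\mathbb R^d$, one for each position $t$. The computation below this layer is arbitrary. Above it are $L\ge1$ blocks.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, fix $\varepsilon\in(0,\frac12]$, and put
$$\mathtt{LN}(h)=\Pi h/\nu(h),\qquad \nu(h)=(\|\Pi h\|^2/d+\varepsilon)^{1/2}.$$
With $g_t=\mathtt{LN}(h_t)$, a block consists of two sub-blocks:
$$z_t=h_t+W^O\Big[\sum_{t'\le t}p^\alpha_{tt'}W^V_\alpha g_{t'}\Big]_{\alpha=1}^H,\qquad h'_t=z_t+W^2\,\mathrm{ReLU}(W^1\mathtt{LN}(z_t)).$$
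The brackets concatenate $H$ heads of dimension $d/H$. The weights $p^\alpha_{t\cdot}$ are the softmax of the scores $\langle W^Q_\alpha g_t,W^K_\alpha g_{t'}\rangle/\sqrt{d/H}$. The MLP has $4d$ neurons.

The network outputs the sign of the **logit difference** $G=\langle c,\mathtt{LN}(h)\rangle$, where $h$ is the final state of the last position. We let $B\ge2$ bound $\|c\|$ and the norms of all weight matrices.

## 3 Local Causal Abstraction

Theorem 1 of Sutter et al. (2025) assumes countable inputs, input-injective and strictly output-surjective layers, matchable partial orderings, and a network that solves the task. It concludes that the algorithm is an **input-restricted distributed abstraction** of the network. That is, after a bijection of each layer, every node can be read from a block of coordinates, and copying these blocks between runs has the same effect as copying the nodes.

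We keep the bijections arbitrary but do not let them mix positions. Assign the nodes to $k$ distinct non-final positions, called **sites**, and write $h^{(i)}(x)$ for the state at site $i$.

**Definition 1.** A **local alignment** consists of a bijection $\phi_i:\mathbb R^d\to\mathbb R^d$ and a set of coordinates $\psi_i$ for each site. Given a base input $b$ and a source input $s$, replace the coordinates $\psi_i$ of $\phi_i(h^{(i)}(b))$ by those of $\phi_i(h^{(i)}(s))$, and apply $\phi_i^{-1}$. The result is the **patched state** $u_i(b,s)$.

The maps need not be continuous, bounded or computable. We write $G_b(u_1,\dots,u_k)$ for the logit difference on input $b$ when the sites' states are replaced by $u_1,\dots,u_k$.

**Definition 2.** Draw $b,s_1,\dots,s_k$ independently. The **interchange intervention accuracy at margin** $\gamma\ge0$ is
$$\mathtt{IIA}_\gamma=\Pr\Big[o_b\big(v_1(s_1),\dots,v_k(s_k)\big)\cdot G_b\big(u_1(b,s_1),\dots,u_k(b,s_k)\big)>\gamma\Big].$$
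Unless stated otherwise, the distributions are arbitrary, subject to each $v_i(s_i)$ being uniform on $V_i$.

The usual accuracy, with ties counted as errors, is $\mathtt{IIA}_0$.

## 4 Large Local Abstractions are Not Vacuous

Our first theorem makes no assumption about the hidden states. In particular, every site may encode the entire input.

**Theorem 1.** *Fix a transformer, a task, the nodes, the sites and the input distributions. Suppose that either*

*(a) $0<\gamma\le1$ and $R=L\log(dB)+\log(1/\gamma)$; or*

*(b) $\gamma=0$, $L=1$ and $R=\log(dM)$.*

*Then, for every $\eta>0$ and all but a fraction $e^{-2\eta^2M}$ of tables $F$, every local alignment with $\mathtt A_F$ satisfies*
$$\mathtt{IIA}_\gamma\le\frac12+C\sqrt{\frac{k\,d\,R}{Q}}+\eta.$$

*Proof.* See App. A. ∎

The bound involves neither the complexity of the maps nor the number or length of the inputs. It applies to almost all algorithms, and the next theorem gives a concrete one.

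Let $\mathcal X$ be the non-empty strings over $\{\pm1\}$, followed by fixed template tokens so that two sites exist. The task is to return the string's last symbol. The `lookup` algorithm stores the string, $v_1(x)=x$, and its length, $v_2(x)=|x|$. It outputs symbol number $v_2$ of $v_1$, or $+1$ if there is none.

**Theorem 2.** *Fix any transformer and base input. Let $s_1$ be uniform in $\{\pm1\}^n$, and let $s_2$ be the all-ones string of a uniformly random length in $\{1,\dots,n\}$. There is a finite $D$, independent of $n$, such that every local alignment with `lookup` satisfies*
$$\mathtt{IIA}_0\le\frac12+\sqrt{\frac{D\log(n+1)}{2n}}.$$
*Moreover, $\mathtt{IIA}_\gamma\le\frac12+C\sqrt{dR/n}$ for $\gamma$ and $R$ as in Theorem 1(a).*

*Proof.* See App. B. ∎

Hence `lookup` is not a local abstraction of any transformer, at any depth, even with exact real arithmetic.

A test that rejected every large algorithm would also be uninformative. The local test does not do this, because a transformer's weights can store a table with about $d^2$ entries, while local maps can only supply about $d$.

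**Theorem 3.** *Let $0<\eta<\frac16$ and $0<\gamma\le1$, and let $k$ be even with*
$$C\eta^{-2}\,d\log d\,\log(d/\gamma)\le2^k\le d^2/144.$$
*Take any task on a set $\mathcal X\subseteq\{0,1\}^k$ that has at most $\eta2^k$ elements and no constant coordinate, and let $v_i(x)=x_i$. There are $\lfloor\exp(\eta^22^k)\rfloor$ algorithms $\mathtt A_j$ with these nodes, and as many two-block transformers $\mathtt N_j$ of width $d$, such that:*

1. *All $\mathtt A_j$ and $\mathtt N_j$ solve the task. The networks have identical hidden states at the intervened layer, and each site determines the input.*
2. *Identity maps align $\mathtt N_j$ with $\mathtt A_j$, with $\mathtt{IIA}_1=1$.*
3. *For $j\ne j'$, every local alignment of $\mathtt N_j$ with $\mathtt A_{j'}$ has $\mathtt{IIA}_\gamma\le\frac12+3\eta$.*

*Proof.* See App. C. ∎

These networks satisfy the assumptions of Sutter et al., so layer-wide maps align every $\mathtt N_j$ with every $\mathtt A_{j'}$. Their predictions on $\mathcal X$ cannot tell them apart, and neither can any probe of the intervened layer. Unrestricted local maps match each network to its algorithm.

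## 5 Small Local Abstractions are Vacuous

We now show that Theorem 1 is sharp. We make three assumptions.

**Assumption 1 (Input-injectivity at each site).** $\mathcal X$ is finite, inputs have at most $n$ positions, and each $h^{(i)}$ is injective.

This is the local version of the injectivity assumed by Sutter et al. It is natural when the sites are template tokens that follow the input (see Nikolaou et al., 2025).

**Assumption 2 (Ordinary scale).** The vector $c$ is a unit vector in $\mathbf 1^\perp$. For some $\rho\ge1$ and every input, the last position's state $r$ at the intervened layer satisfies $\sqrt{\varepsilon d}\le\|\Pi r\|\le\rho\sqrt d$ and $|\langle c,r\rangle|\le\rho$.

**Assumption 3 (Random blocks).** The hidden states, $c$ and the algorithm are fixed. The $L$ blocks have independent centred Gaussian weights with variance $1/\text{fan-in}$.

The width we need depends on the following quantity.

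**Definition 3.** The **cosine margin** $\Delta(F)$ of a table is the largest $\Delta$ for which some random functions $\theta_i:V_i\to[0,2\pi]$, possibly dependent, satisfy
$$F(v)\;\mathbb E\cos\big(\theta_1(v_1)+\dots+\theta_k(v_k)\big)\ge\Delta\quad\text{for all }v\in V.$$

Lemma 3 shows that every table has $\Delta(F)^{-2}\le Q\cdot\min(|V_1|,2^{k-1})$.

An intervention may patch any set of sites. We call it **non-trivial** if at least one source differs from the base. It **succeeds** if $yG>1$, where $y$ is the algorithm's output under that intervention.

**Theorem 4.** *Suppose Assumptions 1–3 hold. Let $0<\delta<\frac12$, $\lambda=\log(dnL/\delta)$ and $\Delta=\min_b\Delta(o_b)$. If*
$$d\ge C\big(\rho^8L^2k^8\lambda\,\Delta^{-2}+\lambda^2H\big),$$
*then there is a randomised choice of local alignment, depending on the weights and with $|\psi_i|=1$, under which each non-trivial intervention succeeds with probability at least $1-\delta$.*

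*All of them succeed simultaneously with probability at least $1-\delta|\mathcal X|M^2$. In that event, if the network solves the task, the algorithm is an input-restricted distributed abstraction of it through this local alignment.*

*Proof.* See App. D. ∎

Together, Theorems 1 and 4 give the threshold.

**Corollary 1.** *Fix $\beta>0$. Let $d\to\infty$ with $0<\gamma\le1$ and with $L$, $\rho$ and $\log(nM|\mathcal X|B/\gamma)$ all at most $d^{o(1)}$.*

1. *If $Q\ge d^{1+\beta}$, then for every transformer and a fraction $1-o(1)$ of the algorithms $\mathtt A_F$, every local alignment has $\mathtt{IIA}_\gamma\le\frac12+o(1)$.*
2. *Suppose $Q,H\le d^{1-\beta}$ and $\min(|V_1|,2^k)=d^{o(1)}$. Under Assumptions 1–3, for every algorithm, with probability $1-o(1)$ some local alignment makes all non-trivial interventions succeed.*

*Proof.* Note that $k\le\log_2M=d^{o(1)}$. For the first part, take $\eta=M^{-1/4}$ in Theorem 1. For the second, take $\delta=1/(d|\mathcal X|M^2)$ in Theorem 4 and apply Lemma 3. ∎

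For binary nodes, the threshold is $k=(1\pm o(1))\log_2d$. For a fixed number of nodes, the largest is free and the others may hold $(1\pm o(1))\log_2d$ bits in total.

The `lookup` algorithm attains the threshold explicitly. On strings of length at most $n$, it has $Q=n$. Theorem 4 gives expected accuracy $1-o(1)$ when $n\to\infty$ with $n,H\le d^{1-\beta}$, while Theorem 2 gives accuracy at most $\frac12+o(1)$ when $n\ge d^{1+\beta}$.

## 6 Discussion

**Causal Abstraction without Encoding Assumptions.** Earlier critiques show that alignments can be illusory (Makelov et al., 2024), non-unique (Méloux et al., 2025), vacuous (Sutter et al., 2025) or parasitic (Sutter et al., 2026). Geiger et al. (2025) discuss the consequences of vacuity for computational explanation. Méloux et al. (2026) use multi-node interventions, but note that their metric does not by itself exclude gerrymandered maps. To our knowledge, Theorems 1–3 are the first to limit the intervention accuracy of arbitrary bijections on transformers whose hidden states retain the whole input. The idea of constraining all-powerful parties by separating them comes from multi-prover proofs (Ben-Or et al., 1988).

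**The Capacity of a Patch.** Theorem 1 follows the counting method used for sign-rank by Alon et al. (1985). Meyer et al. (2025) use covering numbers to limit what soft prompts can store, for bounded prompts and transformers without layer normalisation. Our patches are unbounded, which Lemma 1 handles. The use of o-minimality in Theorem 2 follows Macintyre and Sontag (1993).

**Steering Random Transformers.** Zhong and Andreas (2024) found empirically that training only the embeddings and unembeddings of a random transformer suffices for several tasks. Related expressivity results are due to Englert and Lazić (2022), Liu et al. (2026) and Hsu and Lai (2026). The last of these also steer random attention by imposing constraints on token vectors. Theorem 4 differs in that its width is nearly optimal, it tolerates further random blocks, and it works for every subset of patched sites. It uses the Fourier sampling idea of Bruck and Smolensky (1992) and Barron (1993).

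**Which Tests are Informative?** Locality alone does not protect small or simple hypotheses. Parity has cosine margin 1, so Theorem 4 applies to it far beyond $\log_2d$ nodes. This includes the two-node algorithm for hierarchical equality. Our results favour tests that patch several positions jointly, with a separate map for each, and that cover many more than $d$ combinations of values.

## 7 Conclusion

The vacuity theorem for causal abstraction extends to token-local maps up to about $\log_2d$ bits of intermediate variables. Beyond that point it fails, and arbitrary non-linear maps can be used to distinguish algorithms.

**Limitations.** The sites are part of the hypothesis being tested, and our nodes lie in a single layer. For $L>1$, the sharp bound needs a margin $\gamma\ge\exp(-d^{o(1)})$; without one, we only have the non-quantitative constant of Theorem 2. Theorem 4 holds for each algorithm with high probability, rather than for all algorithms at once. We do not determine the sharp threshold when both $|V_1|$ and $2^k$ grow polynomially in $d$. Finally, our constants are not tuned to current model sizes.

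## References

- Alon, Frankl and Rödl (1985). Geometrical realization of set systems and probabilistic communication complexity. *FOCS*.
- Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*.
- Beckers and Halpern (2019). Abstracting causal models. *AAAI*.
- Ben-Or, Goldwasser, Kilian and Wigderson (1988). Multi-prover interactive proofs. *STOC*.
- Bruck and Smolensky (1992). Polynomial threshold functions, AC⁰ functions, and spectral norms. *SIAM J. Comput.*
- Englert and Lazić (2022). Adversarial reprogramming revisited. *NeurIPS*.
- Geiger, Wu, Potts, Icard and Goodman (2024). Finding alignments between interpretable causal variables and distributed neural representations. arXiv:2303.02536.
- Geiger, Harding and Icard (2025). How causal abstraction underpins computational explanation. arXiv:2508.11214.
- Goldberg and Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
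- Hsu and Lai (2026). Training-free universal approximation by prompting random transformers. arXiv:2608.09558.
- Laskowski (1992). Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.*
- Liu, Andoni and Hsu (2026). Fixed universal transformers. arXiv:2605.31423.
- Macintyre and Sontag (1993). Finiteness results for sigmoidal "neural" networks. *STOC*.
- Makelov et al. (2024). Is this the subspace you are looking for? arXiv:2311.17030.
- Méloux, Maniu, Portet and Peyrard (2025). Everything, everywhere, all at once: Is mechanistic interpretability identifiable? *ICLR*.
- Méloux, Pimentel, Portet and Peyrard (2026). Validating causal abstraction metrics on simulated complex systems. arXiv:2607.00267.
- Meyer, Michelessa, Chaux and Tan (2025). Memory limitations of prompt tuning in transformers. arXiv:2509.00421.
- Nikolaou et al. (2025). Language models are injective and hence invertible. arXiv:2510.15511.
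- Sutter, Minder, Hofmann and Pimentel (2025). The non-linear representation dilemma. arXiv:2507.08802.
- Sutter, Yao, Boguraev, Minder, Di Maio, Hofmann, Mahowald and Pimentel (2026). Parasite features. arXiv:2611.26711.
- Szarek (1976). On the best constants in the Khinchin inequality. *Studia Math.*
- Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
- Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*.
- Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS*.
- Zhong and Andreas (2024). Algorithmic capabilities of random transformers. arXiv:2410.04368.

## A Proof of Theorem 1

A **code** is a family $u=(u_{i,a})$ of vectors in $\mathbb R^d$, indexed by $i\le k$ and $a\in V_i$. It has $P=d\sum_i|V_i|\le kdM/Q$ coordinates. Write $G_b[u](v)=G_b(u_{1,v_1},\dots,u_{k,v_k})$.

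**From alignments to codes.** Fix a local alignment. For each $i$ and $a$, independently draw $s_{i,a}$ from the law of $s_i$ given $v_i(s_i)=a$. Then draw $v$ uniformly from $V$. The tuple $(s_{i,v_i})_i$ has the law of $(s_i)_i$. Given $b$ and all the $s_{i,a}$, the vectors $u_i(b,s_{i,a})$ form a code. Since $o_b$ and $F$ differ in at most one entry,
$$\mathtt{IIA}_\gamma\le\frac1M+\mathbb E_b\max_u\Pr_v\big[F(v)\,G_b[u](v)>\gamma\big].$$

**Counting.** For each $b$, there is a set $\mathcal S_b$ of tables, independent of $F$, with $\log|\mathcal S_b|\le CPR$ and the following property. For every code $u$, some $\sigma\in\mathcal S_b$ equals the sign of $G_b[u]$ wherever $|G_b[u]|>\gamma$. In case (a), take the sign tables of the codes with all vectors in the set $\mathcal U$ of Lemma 1. In case (b), use Lemma 2. In both cases, replace zero signs by $+1$. Every local alignment therefore satisfies
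$$\mathtt{IIA}_\gamma\le\frac1M+\Phi(F),\qquad\Phi(F)=\mathbb E_b\max_{\sigma\in\mathcal S_b}\Pr_v[F(v)=\sigma(v)].$$

**Concentration.** Let $F$ be uniformly random. Its agreement with a fixed $\sigma$ has mean $\frac12$ and is sub-Gaussian with variance proxy $1/(4M)$. For any fixed set $\mathcal S$, the maximal inequality gives
$$\mathbb E_F\max_{\sigma\in\mathcal S}\Pr_v[F(v)=\sigma(v)]\le\frac12+\sqrt{\frac{\log|\mathcal S|}{2M}}.\tag{1}$$
Hence $\mathbb E\Phi\le\frac12+C\sqrt{kdR/Q}$. Changing one entry of $F$ changes $\Phi$ by at most $1/M$. By McDiarmid's inequality, $\Phi>\mathbb E\Phi+\eta$ has probability at most $e^{-2\eta^2M}$. The term $1/M$ is absorbed into the square-root term. ∎

### A.1 Useful Lemmas for Theorem 1

**Lemma 1.** *In case (a), there are a set $\mathcal U\subset\mathbb R^d$ with $\log|\mathcal U|\le CdR$ and a rounding map $\mathbb R^d\to\mathcal U$ such that, for every $b$, rounding any subset of the arguments of $G_b$ changes its value by at most $\gamma$.*

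*Proof.* The vector $\mathtt{LN}(h)$ consists of the first $d$ coordinates of $\sqrt d\,a/\|a\|$, where $a=(\Pi h,\sqrt{\varepsilon d})$. For non-zero vectors,
$$\Big\|\frac a{\|a\|}-\frac{a'}{\|a'\|}\Big\|\le\frac{2\|a-a'\|}{\|a'\|}.$$
So $\mathtt{LN}$ is bounded by $\sqrt d$ and is $2\varepsilon^{-1/2}$-Lipschitz. Taking $a'=(h,0)$ for non-zero $h\in\mathbf 1^\perp$ also gives
$$\Big\|\mathtt{LN}(h+w)-\sqrt d\,\frac h{\|h\|}\Big\|\le\frac{2\sqrt d\,(\|w\|+\sqrt d)}{\|h\|}.\tag{2}$$

Each of the $2L$ sub-blocks adds a function of the normalised states. Measure sequences by the largest norm at any position. On states of norm at most $\sqrt d$, this function is bounded by $\Lambda=(dB)^C$ and is $\Lambda$-Lipschitz. For attention, this holds at every length, because the scores are $2B^2\sqrt d$-Lipschitz and softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. The total added to a position thus has norm at most $R_0=2L\Lambda$.

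For $0<\delta\le1$, put $R_1=8\sqrt d(R_0+\sqrt d)/\delta$. Let $\mathcal U$ be a $(\delta\sqrt\varepsilon/4)$-net of the ball of radius $R_1$, of size at most $(1+8R_1/(\delta\sqrt\varepsilon))^d$. To round $u$, apply $\Pi$, shrink the result to norm $R_1$ if it is longer, and take the nearest $\tilde u\in\mathcal U$. By (2) and the Lipschitz bound,
$$\|\mathtt{LN}(u+w)-\mathtt{LN}(\tilde u+w)\|\le\delta\quad\text{whenever }\|w\|\le R_0.$$

Compare the runs with and without rounding. Let $e_j$ be the largest difference between the totals added to a position by the first $j$ sub-blocks. At that stage, normalised states differ by at most $\delta+2\varepsilon^{-1/2}e_j$. Therefore
$$e_0=0,\qquad e_{j+1}\le e_j+\Lambda(\delta+2\varepsilon^{-1/2}e_j).$$
The two values of $G$ differ by at most $B(\delta+2\varepsilon^{-1/2}e_{2L})\le(dB)^{CL}\delta$. Choose $\delta=\gamma(dB)^{-CL}$. ∎

**Lemma 2.** *If $L=1$, then for each $b$ the functions $G_b[u]$ have at most $\exp(CP\log(dM))$ sign patterns.*

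*Proof.* We use the following form of Warren's bound: $m$ real polynomials of degree at most $D$ in $p$ variables have at most $(8eDm)^p$ sign patterns in $\{-,0,+\}^m$ (Warren, 1968; Goldberg and Jerrum, 1995).

The last position is not a site, so its queries are fixed. For each code vector, treat as free variables its $d$ normalised coordinates and the $H$ exponentials of its attention scores. This gives at most $2P$ variables.

For an entry $v$, the centred state of the last position after attention is $Z_v/D_v$. Here $D_v>0$ is the product of the $H$ softmax denominators, and both $D_v$ and the coordinates of $Z_v$ are polynomials of degree at most $H+1$. Since ReLU is positively homogeneous, $G_b[u](v)$ has the sign of $\sqrt{S_v}A_v+A'_v$, where
$$S_v=\|Z_v\|^2/d+\varepsilon D_v^2,\qquad A_v=\langle c,Z_v\rangle,\qquad A'_v=D_v\langle\Pi c,W^2\mathrm{ReLU}(W^1Z_v)\rangle.$$

First fix the signs of the $4dM$ coordinates of the vectors $W^1Z_v$. Each $A'_v$ then agrees with a fixed polynomial. The required signs are determined by those of the $3M$ polynomials $A_v$, $A'_v$ and $S_vA_v^2-A_v'^2$, which have degree at most $4H+4$. Apply Warren's bound to both stages and multiply. ∎

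## B Proof of Theorem 2

For fixed $b$, the function $G_b$ is built from real constants, arithmetic, square roots, maxima and exponentials. It is therefore definable in the real exponential field. This structure is o-minimal (Wilkie, 1996), and every definable family of sets in an o-minimal structure has finite VC dimension (Laskowski, 1992). Let $D$ be the VC dimension of the sets $\{u_2:G_b(u_1,u_2)>0\}$, indexed by $u_1\in\mathbb R^d$.

Fix a local alignment. Let $w_j$ be the patched state of site 2 when $s_2$ has length $j$. These $n$ vectors do not depend on $s_1$. Each $u_1$ defines a sign vector whose entry $j$ is $+1$ exactly when $G_b(u_1,w_j)>0$. By the Sauer–Shelah lemma, there are at most $(n+1)^D$ such vectors. The correct outputs form the uniformly random vector $s_1$. The first bound follows from (1), with $n$ in place of $M$.

For the second bound, round $u_1$ using Lemma 1. Apply (1) to the at most $|\mathcal U|$ resulting sign vectors. ∎

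## C Proof of Theorem 3

**A network for each table.** Fix $F:\{0,1\}^k\to\{\pm1\}$. Pair up the coordinates of $\mathbb R^d$, and place the vector $(1,-1)/\sqrt2$ on each pair. These vectors are orthonormal and lie in $\mathbf 1^\perp$. Among them, choose:

- $e_{i,a}$ for $i\le k$ and $a\in\{0,1\}$;
- $f_w$ and $f'_w$ for $w\in\{0,1\}^{k/2}$;
- $e_0$, $c$, and two more vectors spanning a *tag plane*.

This needs $2k+2\cdot2^{k/2}+4\le6\cdot2^{k/2}\le d/2$ vectors. Give each input a distinct unit vector $\mathrm{tag}(x)$ in the tag plane.

Present $x$ as the tokens $(x,1),\dots,(x,k)$, followed by an end token. Embed them as $e_{i,x_i}+\mathrm{tag}(x)$ and $e_0$. We intervene at this layer. Patching the four neurons that support $e_{i,0}$ and $e_{i,1}$ gives site $i$ the state $e_{i,v_i}+\mathrm{tag}(b)$.

Every state whose normalisation matters below has a norm independent of $b$ and $v$, and has $\nu<1$. Each such normalisation inside a block is thus division by a known constant, which we cancel in the next weight matrix.

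The first attention sub-block has zero queries and keys. We choose $W^OW^V$ to be a multiple of the projection onto the span of the $e_{i,a}$, so that the last position's state becomes
$$z=e_0+\sum_ie_{i,v_i}.$$
Split $v$ into halves $(v',v'')$. For each $w$, the first MLP has a neuron
$$\mathrm{ReLU}\Big(\sum_{i\le k/2}\langle e_{i,w_i},z\rangle-\big(\tfrac k2-1\big)\langle e_0,z\rangle\Big)=\mathbb 1[w=v'],$$
which writes to $f_w$. Analogous neurons for $v''$ write to $f'_w$. The state becomes $z'=z+f_{v'}+f'_{v''}$.

The second attention sub-block is zero. For each $w$, the second MLP has a neuron
$$\mathrm{ReLU}\Big(\langle f_w,z'\rangle+\sum_{w':F(w,w')=1}\langle f'_{w'},z'\rangle-\langle e_0,z'\rangle\Big)=\mathbb 1[w=v'\text{ and }F(v)=1],$$
which writes to $2c$. One further neuron, $\mathrm{ReLU}\langle e_0,z'\rangle=1$, writes to $-c$. The final state is $z'+F(v)c$, so
$$F(v)\,G=\big((k+4)/d+\varepsilon\big)^{-1/2}>1.$$
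All weight matrices have norm at most $d^2$.

Nothing writes to the tag plane, so all hidden layers are input-injective. At any layer, adding a large multiple of $\pm c$ to the last position forces either output, so they are also strictly output-surjective.

**Choosing the tables.** Draw $m=\lfloor\exp(\eta^22^k)\rfloor$ independent uniform tables $F_j$. Obtain $F'_j$ by overwriting $F_j$ with the task on $\mathcal X$. Let $\mathtt A_j=\mathtt A_{F'_j}$, and let $\mathtt N_j$ be the network for $F'_j$. Claims 1 and 2 hold by construction.

For $j\ne j'$, the table $F_{j'}$ is independent of $\mathtt N_j$. Apply Theorem 1(a) with $L=2$, $B=d^2$ and $k\le2\log_2d$. Our lower bound on $2^k$ makes the square-root term at most $\eta$. Overwriting changes any accuracy by at most $|\mathcal X|/2^k\le\eta$. So claim 3 fails for this pair with probability at most $\exp(-2\eta^22^k)\le m^{-2}$. There are fewer than $m^2$ pairs, so some choice of tables works for all of them. ∎

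## D Proof of Theorem 4

For each base input, we build a code whose vectors capture the last position's attention and set the inputs of many neurons in the next MLP. These neurons produce a signal of order $\sqrt d\,\Delta$, up to factors polynomial in $k$ and $\rho$. The rest of the network only adds noise.

We use standard Gaussian tail bounds and the following fact (Vershynin, 2012, Corollary 5.35). For $p\le m$, all singular values of a $p\times m$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$.

Call an event **likely** if it fails with probability at most $e^{-3\lambda}$. Each intervention will need at most $CLHn$ likely events, whose failure probabilities sum to at most $\delta$. The width condition makes $d/\rho^2$ and $d/H$ exceed any fixed multiple of $\lambda$. In particular, each weight matrix likely has norm at most 4. Also:

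$(*)$ A $p\times m$ matrix with independent $\mathcal N(0,1/d)$ entries, where $p\le d/16$ and $m\ge d-2$, likely has least singular value $s_{\min}\ge\frac12$.

**Step 1: the code.** Fix $b$, and let $r$ be its last position's state. Weight matrices refer to the first of the $L$ blocks, and $W^V$ stacks the $W^V_\alpha$. Let $w_j$ be the rows of $W^1$. Put
$$\omega=(W^2)^\top c,\qquad q_\alpha=W^Q_\alpha\mathtt{LN}(r),\qquad\kappa_\alpha=(W^K_\alpha)^\top q_\alpha/\|q_\alpha\|.$$
The $\omega_j$ are independent $\mathcal N(0,1/(4d))$ variables. Given the queries, the $\kappa_\alpha$ are independent $\mathcal N(0,I/d)$ vectors.

Let $C_1,C_2$ be large constants, chosen before the constant in the theorem, and let $J=\lfloor d/(C_1\rho^2)\rfloor$. For $j\le J$, draw independent copies $(\sigma_j,\zeta^j)$ of the variables in Lemma 4, applied to $o_b$ and $v^\circ=v(b)$. Let $\xi_j=\mathbb 1[\operatorname{sign}\omega_j=\sigma_j]$. For each $i$ and $a\in V_i$, let $g_{i,a}$ be the least-norm solution $g\in\mathbf 1^\perp$ of
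$$\begin{aligned}\langle\kappa_\alpha,g\rangle&=C_2\lambda&&(\alpha\le H),\\ \langle\Pi w_j,\;r+W^OW^Vg\rangle&=\xi_j\zeta^j_{i,a}&&(j\le J),\\ \langle c,\;r+W^OW^Vg\rangle&=0.\end{aligned}\tag{3}$$

We check that this system is well conditioned. It has $H+J+1\le d/16$ rows. Let $U_0$ have rows $\Pi w_1,\dots,\Pi w_J,c$, and consider $x=\sum_jy_j\Pi w_j+y_0c$. Applying $(*)$ on $\{\mathbf 1,c\}^\perp$ gives $\|y\|\le2\|x\|$. It is likely that $\sum_{j\le J}\langle w_j,c\rangle^2\le1$, in which case $|y_0|\le\|x\|+\|y\|\le3\|x\|$. Hence $s_{\min}(U_0)\ge\frac14$.

Given $U_0$, the matrix $U=U_0W^O$ equals $(U_0U_0^\top)^{1/2}$ times a Gaussian matrix as in $(*)$. So likely $s_{\min}(U)\ge\frac18$. Given $U$ and the queries, the matrix of (3) on $\mathbf 1^\perp$ equals $\mathrm{diag}(I_H,(UU^\top)^{1/2})$ times another such matrix. It thus likely has $s_{\min}\ge\frac1{16}$.

It is also likely that $\sum_{j\le J}\langle\Pi w_j,r\rangle^2\le4\rho^2J$. After moving the terms in $r$ to the right, the right-hand side of (3) has norm at most
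$$C_2\lambda\sqrt H+3\rho\sqrt J+\rho<\sqrt d/16.$$
Therefore $\|g_{i,a}\|<\sqrt d$ for all $i$ and $a$. Define the code by
$$u_{i,a}=g_{i,a}\sqrt{\varepsilon/(1-\|g_{i,a}\|^2/d)},$$
so that $\mathtt{LN}(u_{i,a})=g_{i,a}$. If (3) has no solution of norm below $\sqrt d$, set $u_{i,a}=0$.

**Step 2: attention.** Fix a non-empty set $S$ of sites and a tuple $v$ that agrees with $v(b)$ outside $S$. Give each site $i\in S$ the state $u_{i,v_i}$, and let $y=o_b(v)$.

At the last position, head $\alpha$ gives a normalised state $g$ the score $\|q_\alpha\|\langle\kappa_\alpha,g\rangle/\sqrt{d/H}$. Assumption 2 gives $\|\mathtt{LN}(r)\|^2\ge d/2$, so likely $\|q_\alpha\|\ge\frac12\sqrt{d/H}$. For each unpatched position, it is likely that $\langle\kappa_\alpha,\mathtt{LN}(h_t(b))\rangle\le C_2\lambda/2$.

Each head therefore weights the patched sites equally, and gives all other positions a total weight of at most $ne^{-C_2\lambda/4}\le d^{-2}$. Its weighted average of normalised states is within $2d^{-3/2}$ of the mean of the $g_{i,v_i}$. The last position's state $z$ after attention thus satisfies
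$$\|z-\bar z\|\le C/d,\qquad\bar z=\frac1{|S|}\sum_{i\in S}\big(r+W^OW^Vg_{i,v_i}\big).$$
It follows that $\nu(z)\le C\rho$ and, by (3), that $|\langle c,z\rangle|\le C/d$.

**Step 3: signal.** By (3), the first $J$ neurons add $(Y+O(1/d))/\nu(z)$ along $c$, where
$$Y=\sum_{j\le J}\omega_j\xi_j\,\mathrm{ReLU}\Big(\frac1{|S|}\sum_{i\in S}\zeta^j_{i,v_i}\Big).$$
We bound $Y$ without conditioning on the earlier events. Its summands are independent and bounded in absolute value by $|\omega_j|$, so likely $|Y-\mathbb EY|\le C\sqrt\lambda$. Also $\mathbb E[\omega_j\xi_j\mid\sigma_j,\zeta^j]=\sigma_j/\sqrt{8\pi d}$. Lemma 4 then gives
$$y\,\mathbb EY\ge\frac{J\Delta}{Ck^4\sqrt d}\ge\frac{\sqrt d\,\Delta}{C\rho^2k^4}.$$
By the width condition, this dominates the fluctuation. These neurons therefore add at least $\sqrt d\,\Delta/(C\rho^3k^4)$ along $yc$.

**Step 4: noise.** The code, $z$ and $W^1$ are jointly independent of the $\omega_j$ with $j>J$. Given them, the other neurons add a centred Gaussian along $c$, with variance at most $\|W^1\|^2/4\le4$. The whole MLP output has norm at most $16\sqrt d$.

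The code is also independent of all later blocks. Each later sub-block adds $Wx$ to the last position, where its output matrix $W$ is independent of $x$. For an MLP, $\|x\|\le4\sqrt d$. For attention, each value vector of each head likely has norm at most $2\sqrt{d/H}$, because the value matrices are independent of the block's inputs. Heads output convex combinations of these vectors, so $\|x\|\le2\sqrt d$.

Each later sub-block thus likely adds at most $C\sqrt\lambda$ in absolute value along $c$, and at most $C\sqrt d$ in norm. The final state has $\nu\le C(\rho+L)$, and the width condition gives
$$yG\ge\frac1{C(\rho+L)}\Big(\frac{\sqrt d\,\Delta}{C\rho^3k^4}-CL\sqrt\lambda\Big)>1.$$
This holds with probability at least $1-\delta$ for each triple $(b,S,v)$. There are at most $|\mathcal X|2^kM\le|\mathcal X|M^2$ triples.

**Step 5: bijections.** This step adapts the construction of Sutter et al. (2025) to a single site. Fix an injection $\iota:\mathcal X\to\mathbb R$. For each site $i$ and each pair $s\ne b$, choose $u_i(b,s)$ close to the vector $u_{i,v_i(s)}$ of the code for $b$. Choose these points distinct from one another and from the natural states $h^{(i)}(x)$. By continuity, close enough choices preserve all of the finitely many inequalities $yG>1$ that hold. Set
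$$\phi_i(h^{(i)}(x))=(\iota(x),\iota(x),0,\dots,0),\qquad\phi_i(u_i(b,s))=(\iota(s),\iota(b),0,\dots,0).$$
By Assumption 1, this is a well-defined injection on a finite set, so it extends to a bijection of $\mathbb R^d$.

Let $\psi_i$ be the first coordinate. Patching from $s\ne b$ produces $u_i(b,s)$, and patching from $b$ changes nothing. Every non-trivial intervention is thus covered by Steps 2–4, with $S$ the set of sites whose source differs from $b$.

Finally, node $i$ is read from $\psi_i$ by $\iota(s)\mapsto v_i(s)$. Nested interventions create no new values of these coordinates, since all sites lie in one layer. If the network solves the task, trivial interventions also give the correct output. This proves the abstraction claim. ∎

### D.1 Useful Lemmas for Theorem 4

**Lemma 3.** *Every table satisfies $\Delta(F)\ge M^{-1/2}$ and $\Delta(F)\ge(2^{k-1}Q)^{-1/2}$.*

*Proof.* Identify each $V_i$ with a cyclic group. The real part of the Fourier expansion of $F$ is
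$$F(v)=\sum_{m\in V}|\hat F(m)|\cos\Big(\arg\hat F(m)+2\pi\sum_i\frac{m_iv_i}{|V_i|}\Big).$$
By Parseval and Cauchy–Schwarz, $\sum_m|\hat F(m)|\le\sqrt M$. Sampling $m$ with probability proportional to $|\hat F(m)|$ gives the first bound.

For the second, note that a product of sign functions $\prod_i\chi_i(v_i)$ is a cosine with phases in $\{0,\pi\}$. By the minimax theorem, it suffices to find, for each distribution $\mu$ on $V$, such a product whose $\mu$-correlation with $F$ is at least $(2^{k-1}Q)^{-1/2}$.

Choose all values of $\chi_2,\dots,\chi_k$ independently and uniformly. Let $\chi_1(a)$ be the sign of
$$Y_a=\sum_{w\in V_2\times\dots\times V_k}\mu(a,w)F(a,w)\prod_{i\ge2}\chi_i(w_i).$$
The correlation is then $\sum_a|Y_a|$. Khintchine's inequality states that $\mathbb E|\sum_j\pm x_j|\ge\|x\|/\sqrt2$ for independent uniform signs (Szarek, 1976). Apply it to $\chi_2,\dots,\chi_k$ in turn, moving each remaining expectation inside the Euclidean norm by convexity. This gives
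$$\mathbb E|Y_a|\ge2^{-(k-1)/2}\|\mu(a,\cdot)\|\ge(2^{k-1}Q)^{-1/2}\sum_w\mu(a,w).$$
Summing over $a$ completes the proof. ∎

A site does not know which other sites are patched, so no fixed site can be relied on to supply a neuron's bias. In the next lemma, each neuron takes its bias from one site, and is silent unless that site is the first one patched.

**Lemma 4.** *Let $F$ be a table and $v^\circ\in V$. There are random variables $\sigma\in\{\pm1\}$ and $\zeta_{i,a}\in[-1,1]$ such that, for every non-empty $S\subseteq\{1,\dots,k\}$ and every $v$ agreeing with $v^\circ$ outside $S$,*
$$F(v)\;\mathbb E\Big[\sigma\,\mathrm{ReLU}\Big(\sum_{i\in S}\zeta_{i,v_i}\Big)\Big]\ge\frac{\Delta(F)}{Ck^3}.$$

*Proof.* Draw the phases of Definition 3. Let $x_i(a)\in[0,2\pi)$ equal $\theta_i(a)-\theta_i(v^\circ_i)$ modulo $2\pi$, and let $\theta_0=\sum_i\theta_i(v_i^\circ)$. The cosine at $v$ is $\cos(\theta_0+X)$, where $X=\sum_{i\in S}x_i(v_i)\in[0,2\pi k]$.

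Put $K=2\pi k+1$. Let $p(t)$ be $\cos(\theta_0+t)$ times a smooth cutoff that equals 1 for $t\le K-1$ and 0 for $t\ge K$. We can arrange $|p''|\le C_0$ for an absolute constant $C_0$. Integration by parts gives
$$\cos(\theta_0+X)=p(X)=\int_0^Kp''(t)\,\mathrm{ReLU}(t-X)\,dt.$$

Draw $t$ uniformly from $[0,K]$, then $\sigma\in\{\pm1\}$ with mean $p''(t)/C_0$. Independently, draw $i_0$ uniformly from $\{1,\dots,k\}$. Set
$$\zeta_{i,a}=\begin{cases}-1&i<i_0,\\(t-x_i(a))/K&i=i_0,\\-x_i(a)/K&i>i_0.\end{cases}$$

If $i_0=\min S$, the sum over $S$ equals $(t-X)/K$. If $i_0\notin S$, all its terms are non-positive. In the remaining case, it contains a term $-1$, and its only possible positive term is at most 1. So the ReLU vanishes unless $i_0=\min S$.

Given the phases, the expectation in the lemma is therefore $\cos(\theta_0+X)/(C_0kK^2)$. Averaging over the phases proves the claim. ∎
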